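\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Age of Information in the Multi-Source Erlang Loss System\\ with General Service Times:\\ Universal Bounds and Approximate Insensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary age of information (AoI) of $N$ Poisson sources that share $c$ identical servers without a buffer. Source-$n$ has rate $\lambda_n$ and its own service time $S_n$, which is only assumed to be positive with finite mean. Under the non-preemptive policy, we prove that its AoI $\Delta_n$ satisfies
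\[
\left|\frac{1}{-\log \PP(\Delta_n>x)}-\frac{1}{(1-B)\lambda_n\E(x-S_n)^+}\right|
\le \frac{2}{(1-B)\sum_k\lambda_k\E\min(S_k,x)}
\]
for all system parameters and all $x$ with $\PP(S_n<x)>0$, where $B$ is the Erlang-B probability. The denominator on the right is the mean number of busy servers that will finish within time $x$. When it is large compared with the age violation exponent, this exponent is close to that of an infinite-server queue at the carried rate, which involves the other sources only through their total load. The constant $2$ cannot be lowered below $1$. We also show that the $r$th moment of the AoI, $r\ge1$, equals the $r$th moment of the infinite-server AoI plus that of the time until a server is free, up to a factor bounded in terms of $r$ alone. The relative error is $O(1/N)$ for $N$ comparable sources and a pool that grows with $N$. Further results describe the far tail for light-tailed and for regularly varying service times, give an explicit server provisioning rule, and decouple small groups of sources, with self-preemption allowed for those whose service is exponential.
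\end{abstract}

\section{Introduction}
\label{sec:intro}
A pool of processors that keeps a monitor up to date usually serves sources of very different kinds. Some submit short tasks of nearly constant duration, and others submit tasks that occasionally run for a very long time. The freshness of each source is commonly measured by its age of information (AoI), the time since the generation of its most recent update among those already delivered \cite{kaul,survey}. An operator who promises a source that its AoI will rarely exceed a threshold needs to know how many servers this takes, and how much must be known about the other sources in order to keep the promise.

In this paper, we address these questions for the multi-source M/G/$c$/$c$ system, in which an update either starts service on arrival or finds the pool full and is blocked. For the blocking probability, the answer is classical: the Erlang-B formula needs only the total offered load, whatever the service time distributions are \cite{sevastyanov,kelly}. Akar and Ulukus \cite{akar} recently derived the exact distributions of AoI and peak AoI in this system when all service times are exponential with a common rate, with and without self-preemption. They use an absorbing Markov chain with $O(c^3)$ states, and find that a source feels the others only through their total rate. They point out that the AoI cannot be exactly insensitive to the service time distribution, and leave the quantification of its sensitivity as an open problem.

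Other multi-source analyses with general service times concern a single server, either bufferless \cite{moltafet} or with a first-come-first-served queue \cite{inouetakine,inouemandjes}. For finitely many parallel servers, the mean AoI under exponential service is computed in \cite{yates,javani}, and scheduling under synchronized arrivals is studied in \cite{sun}. With infinitely many servers the sources do not interact, and the mean \cite{kam,talak} and the distribution \cite{inoue} of the AoI are known. To our knowledge, no formula for the AoI distribution, exact or with a proven error, has been published for several sources with general service times sharing $1<c<\infty$ servers. The obstacle is that the AoI depends on the evolution of the pool over a time window, whereas insensitivity describes a single instant.

The paper makes the following contributions. The first four concern the non-preemptive policy.
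\begin{itemize}
\item We prove the inequality displayed in the abstract (Theorem~\ref{thm:main}). It holds for every number of servers and sources, every load, and all source-dependent service laws with finite means. It controls the logarithm of the violation probability, so it applies to rare events. No formula that sees the other sources only through their rates and mean service times has a uniform error of smaller order (Example~\ref{ex:sharp}).
\item We determine every moment of order $r\ge1$ up to a factor that depends only on $r$, with an explicit relative error that vanishes when many servers turn over on the time scale of the AoI (Theorem~\ref{thm:moments}). To this accuracy, the shapes of the other sources' service laws enter through one term, the time until a server is free.
\item We describe the far tail (Theorem~\ref{thm:tail}). For many comparable sources with light-tailed service, the insensitive exponent is accurate at all thresholds simultaneously. With regularly varying service times of index $-\alpha<-1$, all sources have the same explicit tail asymptotics.
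\item We give closed-form bounds on the least number of servers that meets age violation constraints (Proposition~\ref{prop:staff}). For a family of systems with $1000$ sources, they place this number between $3441$ and $3470$.
\item We show that a small group of sources behaves as if each arrival found the pool full independently with probability $B$ (Theorem~\ref{thm:decouple}). This covers joint distributions, and also the two preemptive policies of \cite{akar} for sources with exponential service.
\end{itemize}

Our argument combines a stationary pool of $c-1$ servers with one extra server that is run forwards and backwards in time. Its ingredients have known origins. Ordered hunting goes back at least to Kosten \cite{kosten}, and the reversibility of the loss system is classical \cite{kelly}. Comparing a point process with its Palm version is the basis of the Stein--Chen method \cite{barbour,brown}. Bounding the logarithmic derivative of a generating function by Jensen's inequality follows the proof of Janson's inequality \cite{janson}. A different leave-one-out argument gives universal bounds for multi-server delay systems in \cite{hong}.

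Section~\ref{sec:prel} collects standard facts and Section~\ref{sec:model} defines the system. Section~\ref{sec:analysis} contains the method and the theorems. Section~\ref{sec:numerical} works out two examples, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prel}
\subsection{Notation}
We write $x^+=\max(x,0)$, and $\bar F=1-F$ for a cumulative distribution function (cdf) $F$. Logarithms are natural, $|\cdot|$ applied to a set of times is Lebesgue measure, and $\TV$ is the total variation distance between the laws of its arguments. A set of points $\xi$ is identified with its counting measure. Thus $\xi(D)$ is the number of its points in $D$, and $\xi\pm y$ denotes adding or removing the point $y$.

\subsection{Renewal Functions and the Truncated Poisson Distribution}
Let $S>0$ have cdf $G$ and finite mean. Put $M(x)=\E\min(S,x)$, and let $G_e=M/\E S$ be the equilibrium cdf. Let $U=\sum_{k\ge0}G^{*k}$ be the renewal function. Then
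\begin{align}
\int_{[0,x]}M(x-u)\,U(\mathrm{d}u)=x,\qquad U(x)\le\frac{2x}{M(x)},\qquad U(x)\le \frac1{\bar G(x)}. \label{renewal}
\end{align}
The identity is the integral of $U*\bar G=1$. Applying it at $2x$ gives the first inequality, and $G^{*k}(x)\le G(x)^k$ gives the second.

Let $Y_c$ be a Poisson variable of mean $a$ conditioned to be at most $c$. The Erlang-B probability is
\[
B=\PP(Y_c=c)=\frac{a^c/c!}{\sum_{i=0}^c a^i/i!}\le\frac{a}{a+c}.
\]
From $i\,\PP(Y_c=i)=a\,\PP(Y_c=i-1)$ for $1\le i\le c$, we get
\begin{align}
\ell:=\E Y_c=a(1-B)\le c,\qquad \operatorname{Var}Y_c=\ell-(a-\ell)(c-\ell). \label{variance}
\end{align}
The law of $Y_{c-1}$ is that of $Y_c$ given $Y_c<c$, and the law of $Y_{c-1}+1$ is the size-biased law of $Y_c$. These three laws are therefore stochastically ordered, and the quantile coupling gives
\begin{align}
Y_{c-1}\le Y_c\le Y_{c-1}+1. \label{interlace}
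\end{align}

\section{System Model}
\label{sec:model}
There are $N\ge1$ independent sources and $c\ge1$ identical servers. Source-$n$ generates updates at the points of a Poisson process of rate $\lambda_n>0$. Its service times are independent copies of $S_n>0$, with cdf $G_n$ and finite mean, and are independent of everything else. We set
\[
\lambda=\sum_n\lambda_n,\quad p_n=\frac{\lambda_n}{\lambda},\quad G=\sum_np_nG_n,\quad a_n=\lambda_n\E S_n,\quad a=\sum_na_n,\quad q=1-B.
\]
From now on, $S$, $M$, $G_e$ and $U$ refer to this mixture $G$. Until Section~\ref{sec:preempt} the policy is non-preemptive (NP), so an update that finds all servers busy is lost.

An update of source-$n$ with time stamp $t$ and service time $s$ is recorded as a \emph{job} $y=(t,s,n)$, which \emph{covers} the interval $[t,t+s)$. The offered jobs form a Poisson process with intensity measure
\[
\nu(\mathrm{d}t,\mathrm{d}s,\{n\})=\lambda_n\dd t\,G_n(\mathrm{d}s),
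\]
which is invariant under shifts and reflections of time. The jobs covering a given time $\tau$ have $\nu$-measure $a$. A job drawn from the normalized restriction of $\nu$ to them is called a \emph{typical job at $\tau$}. It belongs to source-$n$ with probability $a_n/a$, its duration $\hat S$ has the length-biased law of $S$, and $\tau$ is uniformly placed in it. In particular, its residual duration has cdf $G_e$.

The occupancy is dominated by that of an M/G/$\infty$ queue, and the system regenerates when it empties, so there is a unique stationary regime. Let $\xi$ be the set of admitted jobs in this regime, and let $Y(t)$ be the number of them covering $t$. The AoI of source-$n$ at time $x$ exceeds $x$ exactly when none of its updates is both generated and delivered in $[0,x]$. Hence the steady-state AoI $\Delta_n$ satisfies
\begin{align}
\PP(\Delta_n>x)=\PP(\xi(D)=0),\qquad D=\{(t,s,n):t\ge0,\ t+s\le x\}. \label{void}
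\end{align}

Our results are stated in terms of
\begin{align}
H_n(x)=q\lambda_n\E(x-S_n)^+,\qquad m(x)=q\lambda M(x)=\ell\,G_e(x),\qquad \eta_n(x)=\frac{H_n(x)}{m(x)}. \label{Hm}
\end{align}
Here $H_n(x)=q\,\nu(D)$ is the mean of $\xi(D)$, and $m(x)$ is the mean number of busy servers with residual service time at most $x$. The function $H_n$ is convex, $m$ is concave, and both vanish at zero. Therefore $\eta_n$ is nondecreasing. We define the time scale $x_n$ of source-$n$, and the number $m_n$ of servers that turn over on this scale, by
\[
H_n(x_n)=1,\qquad m_n=m(x_n).
\]
We also use two random variables $A_n$ and $W$, with
\begin{align}
\PP(A_n>x)=\e^{-H_n(x)},\qquad \PP(W>x)=B\,\bar G_e(x)^c,\qquad x\ge0. \label{AW}
\end{align}
The variable $A_n$ is the AoI in an M/G/$\infty$ queue with arrival rate $q\lambda_n$ and service law $G_n$. Its law depends on the other sources only through $a$. By Lemma~\ref{lem:twosided} below, $W$ is distributed as the time $W(\tau)$ from a fixed instant $\tau$ until some server is free.

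\begin{remark}[The many-source regime]
\label{rem:regime}
To interpret the bounds, we sometimes let $N\to\infty$ with the $G_n$ taken from a fixed finite list, the $\lambda_n$ in a fixed compact subset of $(0,\infty)$, and $c/N$ bounded away from zero. We call this the \emph{many-source regime}. It includes underloaded, critically loaded and overloaded pools. Since $q\ge c/(a+c)$ and $x_n\ge1/\lambda_n$, both $m_n$ and $m(x)$, for fixed $x>0$, are then of order $N$.
\end{remark}

\section{Analytical Model}
\label{sec:analysis}
\subsection{The Extra-Server Method}
If $\xi$ were a Poisson process, then \eqref{void} would equal $\e^{-H_n(x)}$. For a Poisson process, knowing that one job is present says nothing about the others. We measure how far $\xi$ is from having this property, in three steps.

\paragraph{\emph{Anchoring:}} The whole stationary history can be grown outwards, in both directions, from the jobs in service at any chosen instant.

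\paragraph{\emph{Removing a server:}} An admitted update finds the other servers in the stationary state of a pool of size $c-1$. The history of the system, whether or not we condition on this admission, is therefore the history of that smaller pool plus the work of one extra server.

\paragraph{\emph{Counting:}} Whatever the smaller pool does, the extra server cannot complete more jobs than a server that never idles. Its contribution is thus bounded by a renewal function, and no estimate of the mixing time of the pool is needed.

\medskip
The first lemma is the classical insensitivity and reversibility property. We include a proof that applies to arbitrary service laws.

\begin{lemma}
\label{lem:twosided}
Fix an anchor $\tau$. Start by keeping $Y_c$ independent typical jobs at $\tau$, and let $\omega$ be an independent Poisson process with intensity $\nu$ on the jobs not covering $\tau$. Examine the jobs of $\omega$ that lie after $\tau$ at their start times, in increasing order. Examine those that lie before $\tau$ at their end times, in decreasing order. Keep a job if fewer than $c$ previously kept jobs cover the epoch at which it is examined. Then the set of kept jobs has the law of $\xi$.
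\end{lemma}
\begin{proof}
Let $Y(t)$ count the kept jobs covering $t$, and let $I=[u,v]$ contain $\tau$. The kept jobs starting in $(\tau,v]$ have stochastic intensity $\mathbf 1\{Y(t-)<c\}\,\nu$. By the likelihood formula for marked point processes \cite{bremaud}, their conditional density given the initial jobs, relative to the Poisson process with intensity $\nu$, is
\[
\mathbf 1\{Y\le c\text{ on }[\tau,v]\}\,\exp\big(\lambda\,|\{t\in[\tau,v]:Y(t)=c\}|\big).
\]
By reflection, the same formula with $[u,\tau]$ holds for the kept jobs ending in $(u,\tau]$. The initial jobs form a Poisson process conditioned on $Y(\tau)\le c$. Multiplying the three densities, the kept jobs that meet $I$ have density proportional to
\[
\mathbf 1\{Y\le c\text{ on }I\}\,\exp\big(\lambda\,|\{t\in I:Y(t)=c\}|\big).
\]
This expression does not involve $\tau$. The law of the kept jobs is therefore the same for all anchors, and so it is shift invariant. It follows the NP dynamics after the anchor, which is arbitrary, so it is the stationary regime.
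\end{proof}

Now apply Lemma~\ref{lem:twosided} with $c-1$ servers, and call the result $\xi'$ the \emph{base}. For $c=1$, the base has no jobs and is always full. Add an \emph{extra server}, which initially holds either a job $y$ covering $\tau$, chosen independently of $\omega$, or nothing ($y=\emptyset$). The jobs rejected by the base are offered to this server in their order of examination, and it takes each one that finds it free. Let $\zeta_y$ be the set of jobs it takes, excluding $y$. A job is rejected by both the base and the extra server exactly when $c$ servers are busy. Hence $\xi'+y+\zeta_y$ obeys the $c$-server rule of Lemma~\ref{lem:twosided}.

\begin{lemma}
\label{lem:extra}
The law of $\xi'$ does not depend on the anchor, and the following hold.
\begin{enumerate}
\item[(i)] Given $\xi'$ and $y$, the jobs rejected by the base form a Poisson process with intensity $\nu$, restricted to the jobs examined while the base is full. In particular, the two sides of $\zeta_y$ are conditionally independent. On each side, the marks (source and service time) of its successive jobs are i.i.d., with the law of the mark of an arbitrary arrival.
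\item[(ii)] For every anchor $\tau$, there is a random $y^*$ such that $\xi'+y^*+\zeta_{y^*}$ has the law of $\xi$. Given $\xi'$ and $y^*\neq\emptyset$, it is a typical job at $\tau$.
\item[(iii)] The set $\xi'+\zeta_\emptyset$ has the law of $\xi$ given $Y(\tau)<c$. Moreover, for measurable $F\ge0$,
\begin{align}
\E\sum_{y\in\xi}F(y,\xi-y)=q\int\E F(y,\xi'+\zeta_y)\,\nu(\mathrm{d}y), \label{palm}
\end{align}
where the construction for $y=(t,s,n)$ is anchored at $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion is Lemma~\ref{lem:twosided}. For (i), generate $\omega$ on each side from two independent Poisson processes, using the first while the base is not full and the second while it is full. The switching is predictable in the order of examination, so $\omega$ has the correct law. The base does not depend on the second process, which supplies all the rejected jobs. Whether the extra server takes a job does not depend on that job's mark, which gives the last statement of (i).

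For (ii), use \eqref{interlace}. Let $y^*$ be an independent typical job if $Y_c=Y_{c-1}+1$, and let $y^*=\emptyset$ otherwise.

For (iii), conditioning on $Y(\tau)<c$ in Lemma~\ref{lem:twosided} replaces $Y_c$ by $Y_{c-1}$ and changes nothing else. This proves the first statement. By the Mecke formula for the Poisson input (the PASTA property), an arrival $y$ at time $t$ sees a stationary past and is followed by independent Poisson input. It is admitted when $Y(t-)<c$, which has probability $q$. On this event, the past is the one just described, and the future starts from the same jobs together with $y$. This is the construction of $\xi'+\zeta_y$ anchored at $t$.
\end{proof}

\subsection{Distribution of the AoI}
We can now prove the main result.

\begin{theorem}
\label{thm:main}
Under NP, for every source-$n$ and every $x$ with $H_n(x)>0$,
\begin{align}
\left|\frac1{-\log\PP(\Delta_n>x)}-\frac1{H_n(x)}\right|\le\frac2{m(x)}. \label{main}
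\end{align}
Equivalently,
\begin{align}
\exp\left(-\frac{H_n(x)}{1-2\eta_n(x)}\right)\le\PP(\Delta_n>x)\le\exp\left(-\frac{H_n(x)}{1+2\eta_n(x)}\right), \label{main2}
\end{align}
where the lower bound is read as zero if $\eta_n(x)\ge1/2$. If $H_n(x)=0$, then $\PP(\Delta_n>x)=1$.
\end{theorem}
\begin{proof}
Write $H=H_n(x)$ and $\eta=\eta_n(x)$. By \eqref{palm}, $\E\xi(D)=H$, which settles the case $H=0$.

\emph{Step 1: the work of the extra server.} Suppose that the extra server is free at one end of an interval of length $u$ and is run towards the other end. Its $k$th job can lie in this interval only if its first $k$ service times sum to at most $u$. By Lemma~\ref{lem:extra}(i), the conditional mean number of its source-$n$ jobs in the interval, given $\xi'$, is thus at most
\[
g(u)=p_n\int_{[0,u]}G_n(u-v)\,U(\mathrm{d}v).
\]
The function $g$ is nondecreasing. Since $p_n\E(u-S_n)^+=\eta_n(u)M(u)\le\eta M(u)$ for $u\le x$, the identity in \eqref{renewal} gives
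\begin{align}
\int_0^xg(u)\dd u=\int_{[0,x]}p_n\E(x-v-S_n)^+\,U(\mathrm{d}v)\le\eta x. \label{gavg}
\end{align}
For $y=(t,s,n)\in D$, we have
\begin{align}
\E[\zeta_y(D)\mid\xi']\le g(t)+g(x-s-t). \label{palmcount}
\end{align}
Under $\nu$ restricted to $D$, the start time $t$ is uniform on $[0,x-s]$ given $s$. By \eqref{gavg} and the monotonicity of $g$, the $\nu$-average over $D$ of the right side of \eqref{palmcount} is at most $2\eta$.

Next, \eqref{gavg} allows us to choose an anchor $\tau\in[0,x]$ with $g(\tau)+g(x-\tau)\le2\eta$. We claim that, for this anchor,
\begin{align}
\E[(y^*+\zeta_{y^*})(D)\mid\xi']\le2\eta. \label{statcount}
\end{align}
Given $y^*=\emptyset$, this follows from the choice of $\tau$. Given $y^*\ne\emptyset$, slide the jobs of $\zeta_{y^*}$ towards $y^*$ until all gaps are closed. A job inside $[0,x]$ stays inside, because $\tau\in[0,x]$. The result is a sequence of abutting i.i.d.\ jobs on both sides of a typical job at $\tau$. This is a stationary marked renewal process, with mean measure $\nu/a$. The conditional mean count is therefore at most $\nu(D)/a=\eta\,G_e(x)\le\eta$, and \eqref{statcount} follows.

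\emph{Step 2: a differential inequality.} For $0<w\le1$, let $\varphi(w)=\E w^{\xi(D)}$ and $\varphi_{\mathrm b}(w)=\E w^{\xi'(D)}$. Lemma~\ref{lem:extra}(ii), \eqref{statcount}, and Jensen's inequality conditional on $\xi'$ give
\begin{align}
w^{2\eta}\varphi_{\mathrm b}(w)\le\varphi(w)\le\varphi_{\mathrm b}(w). \label{phi}
\end{align}
By \eqref{palm},
\begin{align}
\varphi'(w)=\E\sum_{y\in\xi\cap D}w^{(\xi-y)(D)}=q\int_D\E\, w^{\xi'(D)+\zeta_y(D)}\,\nu(\mathrm{d}y). \label{derivative}
\end{align}
The integrand is at most $\varphi_{\mathrm b}(w)$. By \eqref{palmcount} and Jensen's inequality, it is at least $\varphi_{\mathrm b}(w)\,w^{g(t)+g(x-s-t)}$. Applying Jensen's inequality once more, to the integral over $D$, we obtain
\[
Hw^{2\eta}\varphi_{\mathrm b}(w)\le\varphi'(w)\le H\varphi_{\mathrm b}(w).
\]
Combining this with \eqref{phi} eliminates the unknown function $\varphi_{\mathrm b}$:
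\[
Hw^{2\eta}\le\frac{\varphi'(w)}{\varphi(w)}\le Hw^{-2\eta}.
\]
We have $\varphi(1)=1$ and $\varphi(0+)=\PP(\Delta_n>x)\ge\e^{-\nu(D)}>0$. Integration over $(0,1)$ proves \eqref{main2}, which is \eqref{main} because $\eta/H=1/m(x)$.
\end{proof}

\begin{corollary}
\label{cor:kolmogorov}
Under NP, $\sup_{x\ge0}|\PP(\Delta_n>x)-\PP(A_n>x)|\le5/m_n$.
\end{corollary}
\begin{proof}
Write $P=\PP(\Delta_n>x)$, $H=H_n(x)$, $m=m(x)$ and $\eta=\eta_n(x)$. Considering $x\le x_n$ and $x\ge x_n$ separately shows that $\eta\le\max(1,H)/m_n$. If $\eta\le1/4$, then \eqref{main2} gives $-\log P\ge2H/3$ and $|\log P+H|\le4\eta H$. Hence
\begin{align}
P\le\e^{-2H/3},\qquad |P-\e^{-H}|\le\frac4{m_n}\max(H,H^2)\,\e^{-2H/3}\qquad\text{if }\eta\le\tfrac14. \label{caseA}
\end{align}
The last expression is at most $36\e^{-2}/m_n<5/m_n$. If $\eta>1/4$, then $1/H<4/m$, and \eqref{main} gives
\begin{align}
\max(P,\e^{-H})\le\e^{-m/6}\qquad\text{if }\eta>\tfrac14. \label{caseB}
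\end{align}
We may assume that $m_n\ge4$. Then $\eta>1/4$ forces $x>x_n$, so $\e^{-m/6}\le\e^{-m_n/6}<5/m_n$.
\end{proof}

\subsection{The Far Tail}
Theorem~\ref{thm:main} determines the violation exponent as long as $H_n(x)$ is small compared with $m(x)$. Beyond this range, the event that all servers are held by long jobs can dominate. The next lemma isolates that event.

\begin{lemma}
\label{lem:lock}
Let $\theta(u)=(1+m(u))/H_n(u)\in(0,\infty]$. Under NP, for every integer $k\ge1$ and all $x>4v>0$, with $t=x/(3k)$,
\begin{align}
\PP(W>x)\le\PP(\Delta_n>x)\le\PP(W>x-4v)+k\,\theta(v)\,\PP(W>t)+\theta(t)^k. \label{lock}
\end{align}
\end{lemma}
\begin{proof}
If $W(0)>x$, no job is admitted in $[0,x]$. This gives the lower bound.

We first show that, if a server is free at time $\sigma$, then the conditional probability that $[\sigma,\sigma+2u]$ contains no admitted source-$n$ job is at most $\theta(u)$. The admitted set does not depend on which free server is used, so we may send every arrival to this server whenever it is free. It then alternates between independent idle periods of mean $1/\lambda$ and i.i.d.\ jobs. Let $\sigma+T$ be the start of its first source-$n$ job of duration at most $u$. The index of this job has mean $1/(p_nG_n(u))$. Wald's identity and the subadditivity of $\min(\cdot,u)$ give
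\[
\PP(T>u)\le\frac{\E\min(T,u)}u\le\frac{1/\lambda+M(u)}{u\,p_nG_n(u)}\le\frac{q+m(u)}{H_n(u)}\le\theta(u),
\]
where we used $uG_n(u)\ge\E(u-S_n)^+$. This proves the claim. By Lemma~\ref{lem:twosided}, it also holds backwards in time from an anchor.

Let $V=\{\xi(D)=0\}$. For $0\le j<k$, let $\tau_j=3jt$ and $L_j=\{W(\tau_j)>t\}$. Condition on the history up to $\tau_j$, including the service times of the jobs admitted so far. If $L_j$ fails, a server is free by time $\tau_j+t$, so $[\tau_j,\tau_j+3t]$ contains no admitted source-$n$ job with probability at most $\theta(t)$. Successive conditioning gives $\PP(V\setminus\bigcup_jL_j)\le\theta(t)^k$.

On $L_j$, let $[t_1,t_2)$ be the intersection of the $c$ jobs covering $\tau_j$. If $t_1\le2v$ and $t_2\ge x-2v$, then $W(2v)\ge x-4v$. This last event is the same for all $j$ and has probability $\PP(W>x-4v)$. Otherwise, one of $[t_1-2v,t_1]$ and $[t_2,t_2+2v]$ lies in $[0,x]$. Anchor the construction at $\tau_j$ and condition on the jobs covering it. A server becomes free at $t_2$ going forwards, and at $t_1$ going backwards. Thus $V$ has conditional probability at most $\theta(v)$. Summing over $j$ completes the proof.
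\end{proof}

\begin{theorem}
\label{thm:tail}
The following hold under NP.
\begin{enumerate}
\item[(i)] Suppose that $p_n<1/2$. Let $\gamma=1/(1-2p_n)$, and choose $h>0$ with $\bar G(h)\ge1/2$. If the expectations below are finite, then for all $x>0$,
\begin{align}
\frac{H_n(x)}{\E\gamma^{2+\hat S/h}}\le-\log\PP(\Delta_n>x)\le\frac{\E\gamma^{1+S_n/h}}{1-a_n/a}\,H_n(x). \label{light}
\end{align}
In particular, in the many-source regime with service laws that have a finite exponential moment, $-\log\PP(\Delta_n>x)=(1+O(1/N))H_n(x)$ uniformly in $x$ and $n$.
\item[(ii)] In a fixed system in which $\bar G$ is regularly varying with index $-\alpha<-1$, every source satisfies $\PP(\Delta_n>x)\sim B\,\bar G_e(x)^c$ as $x\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), fix $w\in(0,1)$ and an anchor $t\in[0,x]$, and condition on $\xi'$. For $u\ge t$, let $\psi_+(u)$ be the conditional mean of $w^Z$, where $Z$ counts the jobs in $D$ that the extra server takes going forwards if it becomes free at $u$. Define $\psi_-(u)$ for $u\le t$ in the same way, going backwards.

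The function $\psi_+$ is nondecreasing. Indeed, by Lemma~\ref{lem:extra}(i) we may use the same rejection epochs for all $u$, and give the $k$th job taken the $k$th mark of a common i.i.d.\ list. By induction on $k$, the start time of that job is nondecreasing in $u$, so $Z$ is nonincreasing in $u$.

By \eqref{renewal}, the server starts a source-$n$ job in $[u,u+h]$ with probability at most $p_nU(h)\le2p_n$. Restarting at its first free instant from $u+h$ onwards, and using monotonicity, gives $\psi_+(u)\ge(1-2p_n)\psi_+(u+h)$. Iterating, we get
\begin{align}
\psi_+(t)\le\psi_+(t+s)\le\gamma^{1+s/h}\psi_+(t),\qquad s\ge0, \label{harnack}
\end{align}
and likewise for $\psi_-(t-s)$.

Let $\chi_t=\E[w^{\xi'(D)}\psi_-(t)\psi_+(t)]$. At $y=(t,s,n)$, the integrand of \eqref{derivative} equals $\E[w^{\xi'(D)}\psi_-(t)\psi_+(t+s)]$, which lies between $\chi_t$ and $\gamma^{1+s/h}\chi_t$. Now apply Lemma~\ref{lem:extra}(ii) at the same anchor. If $y^*$ is present, it has duration $\hat S$, and it belongs to $D$ with probability at most $a_n/a$. Using \eqref{harnack} on both sides of $t$, we obtain
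\[
(1-a_n/a)\,\chi_t\le\varphi(w)\le\chi_t\,\E\gamma^{2+\hat S/h}.
\]
Substitution into \eqref{derivative} yields
\[
\frac{H_n(x)}{\E\gamma^{2+\hat S/h}}\le\frac{\varphi'(w)}{\varphi(w)}\le\frac{q\lambda_n\E[(x-S_n)^+\gamma^{1+S_n/h}]}{1-a_n/a}.
\]
The two factors in the last expectation are monotone in $S_n$ in opposite directions, so the mean of their product is at most the product of their means. Integration over $w$ gives \eqref{light}. In the many-source regime, $h$ can be kept fixed, while $\log\gamma$ and $a_n/a$ are $O(1/N)$. The exponential moments then make both expectations $1+O(1/N)$.

For (ii), Karamata's theorem shows that $\PP(W>x)$ is regularly varying with index $-c(\alpha-1)$. Also, $\theta(u)=O(1/u)$. In \eqref{lock}, take $v=\sqrt x$ and a fixed $k>c(\alpha-1)$. The first term on the right is asymptotic to $\PP(W>x)$, and the other two are $o(\PP(W>x))$.
\end{proof}

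\subsection{Moments of the AoI}
The infinite-server age $A_n$ and the wait $W$ together account for all moments of order at least one, with no assumption on the tails of the service times.

\begin{theorem}
\label{thm:moments}
For each $r\ge1$ there is a constant $C_r$, depending only on $r$, with the following property. Under NP, $\E\Delta_n^r$ is finite if and only if $\E W^r$ is finite, and in that case
\begin{align}
\frac1{C_r}\le\frac{\E\Delta_n^r}{\E A_n^r+\E W^r}\le C_r,\qquad
\left|\frac{\E\Delta_n^r}{\E A_n^r+\E W^r}-1\right|\le\frac{C_r}{m_n}. \label{moments}
\end{align}
In particular, whenever the mean is finite, and with an absolute implied constant,
\begin{align}
\E\Delta_n=\left(1+O\Big(\frac1{m_n}\Big)\right)\int_0^\infty\Big(\e^{-(1-B)\lambda_n\E(x-S_n)^+}+B\,\bar G_e(x)^c\Big)\dd x. \label{mean}
\end{align}
\end{theorem}
\begin{proof}
We use the abbreviations $P,H,m,\eta$ from the proof of Corollary~\ref{cor:kolmogorov}. All integrals are with respect to $rx^{r-1}\dd x$, and $C$ denotes constants that depend only on $r$. Choose the time unit so that $x_n=1$. Convexity and concavity give
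\[
H\le x\ \text{ for }x\le1,\qquad H\ge x\ \text{ for }x\ge1,\qquad m\ge m_n\min(x,1).
\]
Consequently, $\e^{-1}\le\E A_n^r\le C$. Moreover, the two bounds in \eqref{caseA} have integrals at most $C$ and $C/m_n$, respectively. Recall that if $m_n\ge4$, then $\eta>1/4$ implies $x>1$ and $m\ge m_n$.

\emph{Upper bounds.} Let $k=\lceil2r+2\rceil$, $K=3k$, and $\kappa=4/(K+m_n)\le1/3$. Define
\[
\mathcal F=\{x:x^{1/4}>K+m(x)\}.
\]
For $x\in\mathcal F$ we have $x>1$, and hence $x>(K+m_n)^4$. Apply Lemma~\ref{lem:lock} with $v=x^{3/4}$ and $t=x/K$, both of which lie in $[1,x]$. Then $4v\le\kappa x$, $\theta(v)\le x^{-1/2}\le\kappa$, and $\theta(t)\le Kx^{-3/4}$. Since $3k/4\ge r+1$,
\[
P\le\PP(W>(1-\kappa)x)+k\kappa\,\PP(W>x/K)+K^kx^{-r-1}.
\]
Integrating, we obtain
\begin{align}
\int_{\mathcal F}P\le\E W^r+\frac{C(1+\E W^r)}{1+m_n}. \label{far}
\end{align}
Outside $\mathcal F$ we have $m\ge x^{1/4}-K$, so \eqref{caseA} and \eqref{caseB} give $\int_{\mathcal F^c}P\le C$. If $m_n\ge4$, then on $\mathcal F^c\cap\{\eta>1/4\}$ the bound \eqref{caseB} is at most $\e^{-m_n/12}\e^{(K-x^{1/4})/12}$. Together with \eqref{caseA}, this gives
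\[
\int_{\mathcal F^c}P\le\E A_n^r+C/m_n.
\]
Adding \eqref{far} proves the upper half of the first bound in \eqref{moments}, and the upper half of the second when $m_n\ge4$.

\emph{Lower bounds.} We have $P\ge\PP(W>x)$ and $P\ge1-\E\xi(D)=1-H$. Thus $\E\Delta_n^r\ge\max\{\E W^r,1/(r+1)\}$, which completes the finiteness criterion and the first bound in \eqref{moments}. That bound implies the second when $m_n<4$, so assume $m_n\ge4$.

On $\{\eta>1/4\}$, we use $P\ge\PP(W>x)$. There $H\ge\max(m_n/4,x)$, so the integral of the omitted term $\e^{-H}$ is at most $C/m_n$. On $\{\eta\le1/4\}$, we compare $P$ with $\e^{-H}$ by \eqref{caseA}. There the omitted term satisfies
\[
\PP(W>x)\le\e^{-cG_e(x)}\le\e^{-m}.
\]
On this set, $m\ge m_nx$ for $x\le1$ and $m\ge\max(m_n,4x)$ for $x>1$, so the integral of $\e^{-m}$ is also at most $C/m_n$. Therefore $\E\Delta_n^r\ge\E A_n^r+\E W^r-C/m_n$, and the proof is complete since $\E A_n^r\ge\e^{-1}$.
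\end{proof}

\subsection{Extension to Joint Distributions and Self-Preemption}
\label{sec:preempt}
We now allow any source with exponential service times, of any rate, to use one of the preemptive policies of \cite{akar}. When an update of such a source finds the pool full, it replaces an update of the same source in service, if there is one. The replaced update is chosen uniformly at random (PR) or is the stalest one (PS). The remaining sources use NP and have arbitrary service laws.

In the \emph{decoupled model}, servers are unlimited, and each arrival is independently told with probability $B$ that the pool is full, in which case it follows its source's policy. The stationary ages $\tilde\Delta_n$ in this model are independent. For an NP source, $\tilde\Delta_n$ has the law of $A_n$.

\begin{theorem}
\label{thm:decouple}
Suppose that every source using PR or PS has exponential service times. Let $\mathcal S$ be a set of sources, let $x>0$, and put $b=q\sum_{n\in\mathcal S}(\lambda_nx+a_n)$. Then the stationary ages at a common instant satisfy
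\[
\TV\Big(\big(\min(\Delta_n,x)\big)_{n\in\mathcal S},\ \big(\min(\tilde\Delta_n,x)\big)_{n\in\mathcal S}\Big)\le\frac{32\,b^2}{m(x)}.
\]
In the many-source regime with $x$ fixed, the right side is $O(|\mathcal S|^2/N)$.
\end{theorem}
\begin{proof}
By memorylessness, a preemption can be realized by overwriting the time stamp carried by a job, without changing the interval it covers. The set $\xi$ is then the same as under NP. Let the \emph{record} $R$ consist of two kinds of points: the admitted jobs of $\mathcal S$ that meet $[0,x]$, and the epochs and sources of the arrivals of $\mathcal S$ in $[0,x]$ that find the pool full.

The truncated ages at time $x$ are determined by $R$, the random choices of PR, and the order of the stamps that each PS source has in service at time zero. Start times before zero play no other role, so erase them from $R$ for the moment. The residual service times of a PS source are i.i.d.\ given the past. Hence its stamp order, relative to the order of completion, is uniform and independent of the remaining record, and these orders are independent across sources. The same is true in the decoupled model. It therefore suffices to bound the distance between $R$ and the decoupled record $\tilde R$. The latter is a Poisson process with the same mean measure $\pi$ as $R$.

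We use the following fact from \cite{barbour}. For every event $E$ there is a function $f$, with $\nabla_yf(R)=f(R+y)-f(R)$ bounded by $1$ in absolute value, such that
\[
\mathbf 1\{R\in E\}-\PP(\tilde R\in E)=\int\nabla_yf(R)\,\pi(\mathrm{d}y)-\sum_{y\in R}\nabla_yf(R-y).
\]
Let $R_y$ have the reduced Palm law of $R$ at $y$. Taking expectations gives
\begin{align}
\TV(R,\tilde R)\le2\int\TV(R,R_y)\,\pi(\mathrm{d}y). \label{stein}
\end{align}

In the two-sided construction, we can use the examination epochs of the rejected jobs as the points of the second kind. Indeed, by the argument for Lemma~\ref{lem:extra}(i), given the kept jobs these epochs are Poisson on the full periods, wherever the anchor is. With this choice, the $c$-server record differs from the record of the base only if the extra server handles a job of $\mathcal S$ that meets $[0,x]$.

Suppose that the anchor is in $[0,x]$ or that the initial job meets $[0,x]$. Then the extra server takes on average at most $U(x)$ further jobs meeting $[0,x]$ on each side. Allowing also for $y^*$, and using \eqref{renewal}, the probability of a difference is at most
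\[
\sum_{n\in\mathcal S}\Big(2p_nU(x)+\frac{a_n}a\Big)\le\frac{4b}{m(x)}.
\]
By Lemma~\ref{lem:extra}, this applies to $R$, to $R_y$ for a point of the first kind, and to $R$ given $Y(t)<c$ for $t\in[0,x]$. The law of the record of the base does not depend on the anchor. Any two of these laws are therefore within $8b/m(x)$ of each other. The points of the first kind have $\pi$-measure $b$, so they contribute at most $16b^2/m(x)$ to \eqref{stein}.

For a point of the second kind at time $t$, the reduced Palm law is that of $R$ given $Y(t)=c$. Since the law of $R$ is a mixture of its two conditional laws,
\[
B\,\TV\big(R,\ R\mid Y(t)=c\big)=q\,\TV\big(R,\ R\mid Y(t)<c\big)\le\frac{8qb}{m(x)}.
\]
These points have intensity $B\lambda_n\dd t$, so they also contribute at most $16b^2/m(x)$.
\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:main} can be inverted to give the number of servers. Suppose that source-$n$ requires $\PP(\Delta_n>\delta_n)\le\epsilon_n$, where $0<\epsilon_n<1$ and $\PP(S_n<\delta_n)>0$. Let $c^*$ be the least pool size that meets all these constraints under NP, for the given update rates. Define
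\[
z_n=\frac{a\log(1/\epsilon_n)}{\lambda_n\E(\delta_n-S_n)^+},\qquad d_n=\frac{2\log(1/\epsilon_n)}{G_e(\delta_n)},\qquad z^{\pm}=\max_n\,(z_n\pm d_n).
\]
None of these quantities depends on $c$.

\begin{proposition}[Server provisioning]
\label{prop:staff}
If $z^+<a$, then $z^-\le c^*<z^++a/(a-z^+)$.
\end{proposition}
\begin{proof}
Multiplying \eqref{main} by $\log(1/\epsilon_n)$ gives
\[
\left|\frac{\log\epsilon_n}{\log\PP(\Delta_n>\delta_n)}-\frac{z_n}\ell\right|\le\frac{d_n}\ell.
\]
All constraints thus hold if $\ell\ge z^+$, and some constraint fails if $\ell<z^-$. Since $\ell\le c$, the lower bound follows. Since $\ell\to a$ as $c\to\infty$, there is a least $c$ with $\ell\ge z^+$. The carried load $\ell'$ with $c-1$ servers is less than $z^+$, and the nonnegativity of the variance in \eqref{variance} gives
\[
c-1\le\ell'+\frac{\ell'}{a-\ell'}<z^++\frac{z^+}{a-z^+}.\qedhere
\]
\end{proof}

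If a fixed mix of sources and targets with $\max_nz_n<a$ is replicated, then $c^*$ grows linearly while the gap between the two bounds stays bounded. In particular, no square-root safety margin is needed.

\begin{remark}[On insensitivity]
The body of the AoI distribution is insensitive to the other sources' service laws, at fixed load, up to the error $5/m_n$. The mean has the same property to first order only when $\E W$ is negligible compared with $\E A_n$. More precisely, along any sequence of systems with $m_n\to\infty$, Theorem~\ref{thm:moments} shows that $\E\Delta_n/\E A_n\to1$ if and only if $\E W/\E A_n\to0$. A source's own service law enters at first order, through $\E(x-S_n)^+$.
\end{remark}

\begin{remark}[Preemptive sources]
In the setting of Section~\ref{sec:preempt}, preemption leaves $\xi$ unchanged and only makes stamps fresher. All the results for NP therefore remain valid for the NP sources. The upper bounds on violation probabilities and moments also hold for the sources that use PR or PS.
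\end{remark}

\section{Numerical Results}
\label{sec:numerical}
Both examples are evaluated in closed form. The first applies the provisioning rule, and the second shows that the error term of Theorem~\ref{thm:main} has the right order.

\begin{example}
Take $N=1000$ sources with $\lambda_n=6$, $\delta_n=3$ and $\epsilon_n=10^{-3}$. Let the service laws be arbitrary, and possibly all different, subject to having mean $1$ and support in $(0,3]$. Then $a=6000$, $\E(3-S_n)^+=2$ and $G_e(3)=1$. Thus $z_n\approx3453.88$ and $d_n\approx13.82$, and Proposition~\ref{prop:staff} gives
\[
3441\le c^*\le3470.
\]
Full knowledge of the thousand service laws could save less than one percent of the servers.
\end{example}

\begin{example}
\label{ex:sharp}
Take two sources with $p_1=p$, $S_1\equiv1$ and $\E S_2=1$, and let $\lambda\to\infty$ with $c$ fixed. In Lemma~\ref{lem:twosided}, all servers then start with independent typical jobs, and the idle gaps vanish. On a bounded window, the servers converge to $c$ independent stationary renewal processes. Also $\ell\to c$, so in the cases below $H_1(x)\to cp(x-1)$ and $m(x)\to c$.

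First let $S_2\equiv1$ and $x=2$. Each server has exactly one job inside the window, so $\PP(\Delta_1>2)\to(1-p)^c$. The left side of \eqref{main} tends to
\[
\frac1c\left|\frac1{-\log(1-p)}-\frac1p\right|,
\]
which approaches $1/c$ as $p\to1$. For every $c$, the constant $2$ in \eqref{main} therefore cannot be replaced by a number below $1$.

Now let $x=3$. The number $Z$ of source-$1$ jobs of one server inside the window is almost surely at most $2$ and has mean $2p$. Hence $\PP(Z=0)=1-2p+\PP(Z=2)$. If $S_2\equiv1$, then $\PP(Z=2)=p^2$. If instead $S_2$ equals $1/2$ or $3/2$ with equal probabilities, one short job can separate the two source-$1$ jobs, and $\PP(Z=2)=p^2+p^2(1-p)/4$. The two limits of $\PP(\Delta_1>3)$ are
\[
(1-p)^{2c}\qquad\text{and}\qquad\Big((1-p)^2+\tfrac14p^2(1-p)\Big)^c.
\]
As $p\to0$, the difference between the corresponding values of $1/(-\log\PP(\Delta_1>3))$ tends to $1/(16c)$. The two systems have the same rates, the same mean service times and the same $G_1$. No formula based on these data alone can replace the right side of \eqref{main} by $o(1/m(x))$ uniformly over systems.
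\end{example}

\section{Conclusions}
\label{sec:conclusions}
For Poisson sources with arbitrary finite-mean service times in a non-preemptive Erlang loss system, we have bounded the AoI distribution on both sides in terms of an infinite-server queue fed at the carried rate. The error is the reciprocal of the number of servers that turn over within the age threshold, up to a constant, and this order is optimal. Adding one explicit term, the wait for a free server, determines the moments up to factors that depend only on their order. These results quantify the sensitivity asked about in \cite{akar}, and they reduce the provisioning of a large pool for freshness to a closed-form calculation.

Our formulas are bounds rather than exact distributions, and they are loose when few servers turn over on the relevant time scale. We have not treated the peak AoI. Preemption with non-exponential service changes the occupancy process, so Lemma~\ref{lem:twosided} does not apply to it, and that case remains open. It would also be useful to find the best constant in \eqref{main}, which lies between $1$ and $2$, and to obtain a similar inequality for updates that need several resources at once.

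\begin{thebibliography}{99}
\bibitem{akar} N.~Akar and S.~Ulukus. Distribution of age of information in the Erlang loss system. arXiv:2609.39667, 2026.
\bibitem{barbour} A.~D. Barbour and T.~C. Brown. Stein's method and point process approximation. \emph{Stochastic Processes and their Applications}, 43:9--31, 1992.
\bibitem{bremaud} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{brown} T.~C. Brown and D.~Greig. Poisson approximation for point processes via monotone couplings. \emph{Annals of Applied Probability}, 6:545--560, 1996.
\bibitem{hong} Y.~Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015, 2025.
\bibitem{inoue} Y.~Inoue. The probability distribution of the AoI in queues with infinitely many servers. In \emph{IEEE INFOCOM Workshops}, 2020.
\bibitem{inouemandjes} Y.~Inoue and M.~Mandjes. Characterizing the age of information with multiple coexisting data streams. arXiv:2404.15623, 2024.
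\bibitem{inouetakine} Y.~Inoue and T.~Takine. Exact analysis of the age of information in the multi-source M/GI/1 queueing system. arXiv:2404.05167, 2024.
\bibitem{janson} S.~Janson. Poisson approximation for large deviations. \emph{Random Structures \& Algorithms}, 1:221--229, 1990.
\bibitem{javani} A.~Javani, M.~Zorgui, and Z.~Wang. Age of information for multiple-source multiple-server networks. arXiv:2106.07247, 2021.
\bibitem{kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides. Effect of message transmission path diversity on status age. \emph{IEEE Transactions on Information Theory}, 62:1360--1374, 2016.
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.
\bibitem{kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{kosten} L.~Kosten. \"Uber Sperrungswahrscheinlichkeiten bei Staffelschaltungen. \emph{Elektrische Nachrichten-Technik}, 14:5--12, 1937.
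\bibitem{moltafet} M.~Moltafet, M.~Leinonen, and M.~Codreanu. Moment generating function of age of information in multi-source M/G/1/1 queueing systems. arXiv:2201.10991, 2022.
\bibitem{sevastyanov} B.~A. Sevast'yanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory of Probability and its Applications}, 2:104--112, 1957.
\bibitem{sun} Y.~Sun and S.~Kompella. Age-optimal multi-flow status updating with errors: A sample-path approach. arXiv:2310.00243, 2023.
\bibitem{talak} R.~Talak and E.~Modiano. Age-delay tradeoffs in queueing systems. arXiv:1911.05601, 2019.
\bibitem{yates} R.~D. Yates. Status updates through networks of parallel servers. In \emph{IEEE ISIT}, 2018.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus. Age of information: An introduction and survey. \emph{IEEE Journal on Selected Areas in Communications}, 39:1183--1210, 2021.
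\end{thebibliography}
\end{document}
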